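# Minimax Dynamic Regret for Lipschitz Convex Costs via Martingale Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax dynamic regret of online optimization with $K$-Lipschitz convex costs in $\mathbb R^n$, with no assumption of curvature or smoothness. Against comparators of path length at most $P$ whose cumulative cost exceeds that of the per-round minimizers by at most $L$, it is
$$\Theta\Big(\min\Big\{KP\sqrt T,\ \ \sqrt n\,KP+\sqrt{\sqrt n\,KPL}\Big\}\Big)$$
for every horizon $T\le \exp(n^{c})$, where $c>0$ and the implied constants are absolute. In particular, for $n\le T\le\exp(n^c)$, the optimal worst-case dynamic regret is $\Theta(\sqrt n)\,K$ times the length of the shortest path through the sets of minimizers. The bound that follows from convex function chasing has $\sqrt{n\log T}$ in place of $\sqrt n$. The proof rests on a new theorem about martingales: any martingale with increments in the unit ball can be confined to radius $O((\sqrt n+\operatorname{polylog}T)/\varepsilon)$ by multiplying its increments by unbiased weights in $[1-\varepsilon,1+\varepsilon]$.

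## 1 Introduction

In online convex optimization, a learner plays $x_t$ in a convex set $\mathcal X\subset\mathbb R^n$, then sees a convex cost $f_t$ and pays $f_t(x_t)$. In a changing environment it is judged by its *dynamic regret* against a comparator sequence $u_{1:T}$,
$$\operatorname{Reg}(u)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).$$
When each $u_t$ lies in $\mathcal F_t^*=\arg\min_{\mathcal X}f_t$, this is the *worst-case dynamic regret*.

Salas (2023) asked for one algorithm that controls this quantity whatever the curvature of the costs. He reduced the question to uniclass prediction of the sets $\mathcal F^*_t$ and obtained a bound in terms of
$$\mathcal P_T^*=\sum_{t\ge2}\max_{x\in\mathcal X}\|\Pi_{\mathcal F^*_t}(x)-\Pi_{\mathcal F^*_{t-1}}(x)\| .$$
This measure can be large when nothing needs to move. If the costs alternate between the absolute values of the two coordinates on the unit disk, then $\mathcal P_T^*=T-1$, although the origin minimizes every cost.

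The intrinsic measure is the length $P^\flat$ of the *shortest* path through $\mathcal F_1^*,\dots,\mathcal F_T^*$. We ask what the optimal regret is in terms of $P^\flat$, and more generally against comparators that only approximately minimize the costs. Our answer has three steps.

- A minimax argument turns the regret bound into a question about reweighting the increments of a martingale.
- We solve the reweighting problem with a cascade of auxiliary Gaussian processes (Theorem 1).
- The resulting regret bound (Theorem 2) is matched by a hypercube lower bound (Theorem 4).

The strategy is deterministic, plays inside $\mathcal X$, and uses no curvature information. For worst-case dynamic regret it needs neither $K$ nor the path length (Corollary 3). It has two limitations: it is not computationally efficient, and we prove optimality only for $T\le\exp(n^c)$.

## 2 Related Work

### 2.1 Dynamic Regret

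Path-length bounds originate with Zinkevich (2003). Zhang, Lu and Zhou (2018) obtained the optimal dimension-free rate $\sqrt{T(1+P)}$. Bounds linear in the path length of the minimizers are known under smoothness and further conditions (Mokhtari et al., 2016; Yang et al., 2016; Zhang et al., 2017). Zhao et al. (2020) proved small-loss dynamic regret bounds for smooth costs. For strongly convex and exp-concave costs, the rate $T^{1/3}P^{2/3}$ is attainable up to logarithms (Baby and Wang, 2021; Wang, Zhao and Zhou, 2026). We assume neither smoothness nor curvature.

### 2.2 Uniclass Prediction and Chasing

Predicting convex target sets is closely related to convex body chasing (Friedman and Linial, 1993). There the learner sees each set before moving and pays for its movement. The Euclidean competitive ratio is $O(\min\{n,\sqrt{n\log T}\})$ (Argue et al., 2020; Sellke, 2020).

Playing the previous position of Sellke's algorithm on rescaled costs gives, by his Theorems 4.1 and 5.3,
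$$\operatorname{Reg}(u)\le\varepsilon L(u)+O\big(\min\{n,\sqrt{n\log T}\}/\varepsilon\big)\,K\,P(u),\tag{1}$$
with $P(u)$ and $L(u)$ as in Section 3. This is the closest earlier result that we know. We remove the factor $\sqrt{\log T}$, which is a power of $n$ at the top of our range of horizons. Chasing itself has ratio $\Omega(n)$ over unrestricted horizons (Christianson, 2026). Our algorithm does not chase, and we make no claim about its movement.

The proof borrows several ideas:

- minimax duality for regret (Abernethy et al., 2009);
- linear restoring feedback and Gaussian-preserving steps from online discrepancy (Alweiss, Liu and Sawhney, 2021; Liu, Sah and Sawhney, 2022);
- repeated clipping, as in Kashin representations (Lyubarskii and Vershynin, 2010);
- Stein's equation, and the forward–backward martingale decomposition of Lyons and Zheng (1988).

## 3 Preliminaries

### 3.1 Notation

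The norm $\|\cdot\|$ is Euclidean, $\Pi$ denotes Euclidean projection, and $\|V\|_q=(\mathbb E\|V\|^q)^{1/q}$. The letter $C$ denotes absolute constants that may change between occurrences.

### 3.2 Definitions

Fix a starting point $x_0\in\mathcal X$ and put $u_0=x_0$. The *path length* and the *excess cost* of a comparator are
$$P(u)=\sum_{t=1}^T\|u_t-u_{t-1}\|,\qquad L(u)=\sum_{t=1}^T\Big(f_t(u_t)-\min_{\mathcal X}f_t\Big).$$
Thus $P^\flat=\min\{P(u):L(u)=0\}$.

### 3.3 Assumptions

The set $\mathcal X$ is compact and convex, with diameter $D>0$. Each $f_t:\mathcal X\to\mathbb R$ is convex and $K$-Lipschitz. The costs may be chosen adaptively, and $f_t$ is revealed after $x_t$ is played.

## 4 Our Universal Strategy

### 4.1 Motivation

Suppose the costs are drawn from a known prior and $x_t$ minimizes the conditional expected cost. Suitable subgradients $g_t$ at $x_t$ then form a martingale difference sequence. A comparator can profit from the partial sums $\sum_{s\ge t}g_s$, which may be of size $\sqrt T$.

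The analysis may, however, weight round $t$ by any $\lambda_t\ge0$ whose conditional mean at time $t$ is one, even if $\lambda_t$ depends on the future. The following theorem says how much such weights can achieve.

**Theorem 1 (Martingale reweighting).** *Let $g_1,\dots,g_T\in\mathbb R^n$ be martingale differences for a filtration $(\mathcal A_t)$ on a finite probability space, with $\|g_t\|\le1$. Let $\varepsilon\in(0,1]$ and $q\ge\log(8T)$. There are $\mathcal A_T$-measurable weights $\lambda_t\in[1-\varepsilon,1+\varepsilon]$ such that $\mathbb E[\lambda_t\mid\mathcal A_t]=1$ and*
$$\Big\|\max_{t}\big\|\textstyle\sum_{s\ge t}\lambda_sg_s\big\|\Big\|_q\le \dfrac C\varepsilon\big(\sqrt n+q^C\big).$$

*Proof.* See Appendix A. ∎

A natural attempt is linear feedback, $\lambda_t=1-\langle g_t,w\rangle/\sigma^2$, where $w$ is the weighted sum of the later increments. This keeps $w$ at radius about $\sigma\sqrt n$. But keeping all $T$ weights in range forces $\sigma$ to grow with $T$.

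We take $\sigma=O(1/\varepsilon)$ and clip the feedback. After adding auxiliary Gaussian noise, the clipping error becomes a new martingale that is only rarely nonzero, plus noise that averages out. We treat the new martingale in the same way with a larger $\sigma$, and repeat. The rarity at each stage outweighs the growth of $\sigma$, so the radii are summable.

### 4.2 The Minimax Strategy

Translate and rescale so that $x_0=0$ and $K=D=1$. Let $\mathcal C$ be the set of convex $1$-Lipschitz functions on $\mathcal X$ with minimum zero. By the Arzelà–Ascoli theorem it has a finite $1/(8T^2)$-net $\mathcal N\subset\mathcal C$ in the supremum norm.

Set $q=\log(8T^3)$, and let $R$ be $e$ times the bound in Theorem 1. A *strategy* $\pi$ maps sequences of fewer than $T$ elements of $\mathcal N$ to $\mathcal X$. Define
$$\Psi(\pi,h_{1:T})=\sum_t h_t\big(\pi(h_{1:t-1})\big)-\min_{u}\Big[(1+\varepsilon)\sum_th_t(u_t)+R\,P(u)\Big].$$

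> **Algorithm 1.** *Input:* $\mathcal X,x_0,K,T,\varepsilon$.
> 1. Choose $\pi$ minimizing $\max_{h_{1:T}\in\mathcal N^T}\Psi(\pi,h_{1:T})$.
> 2. On round $t$, play $x_t=\pi(h_{1:t-1})$.
> 3. Observe $f_t$, and let $h_t\in\mathcal N$ be closest to $f_t-\min f_t$.

**Theorem 2.** *For all $n$, $T$ and $\varepsilon\in(0,1]$, Algorithm 1 guarantees, for every cost sequence and every comparator,*
$$\operatorname{Reg}(u)\le\varepsilon L(u)+\frac C\varepsilon\big(\sqrt n+\log^C(2T)\big)K\,P(u)+\frac{KD}T .$$

*Proof.* Passing to the net changes the claimed inequality by at most $3/(8T)$. It therefore suffices to show $\min_\pi\max_h\Psi\le1/(4T)$. Strategies form a compact convex set, and $\Psi$ is convex and continuous in $\pi$. By the minimax theorem, we may fix a prior on $\mathcal N^T$ and choose $\pi$ depending on it. Let $\mathcal A_t=\sigma(h_{1:t})$, and let $x_t$ minimize $\mathbb E[h_t(\cdot)\mid\mathcal A_{t-1}]$ over $\mathcal X$.

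Extend each $h\in\mathcal N$ to $\mathbb R^n$ by $\tilde h(x)=\min_{y\in\mathcal X}\{h(y)+\|x-y\|\}$. This extension is convex and $1$-Lipschitz. Since projections are nonexpansive, $\tilde h(x)\ge h(\Pi_{\mathcal X}x)$. Hence $x_t$ minimizes $\mathbb E[\tilde h_t(\cdot)\mid\mathcal A_{t-1}]$ over all of $\mathbb R^n$. The subdifferential sum rule gives $\mathcal A_t$-measurable $g_t\in\partial\tilde h_t(x_t)$ with $\|g_t\|\le1$ and $\mathbb E[g_t\mid\mathcal A_{t-1}]=0$.

Take $\lambda_t$ from Theorem 1 and put $w_t=\sum_{s\ge t}\lambda_sg_s$. Let $u$ attain the minimum in $\Psi$. Convexity, $h_t\ge0$ and $0\le\lambda_t\le1+\varepsilon$ give
$$\lambda_th_t(x_t)\le(1+\varepsilon)h_t(u_t)+\lambda_t\langle g_t,x_t\rangle-\lambda_t\langle g_t,u_t\rangle .$$
Because $\mathbb E[\lambda_t\mid\mathcal A_t]=1$, the left side has mean $\mathbb Eh_t(x_t)$, and $\lambda_t\langle g_t,x_t\rangle$ has mean zero. Summation by parts gives
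$$-\sum_t\lambda_t\langle g_t,u_t\rangle=-\sum_t\langle w_t,u_t-u_{t-1}\rangle\le P(u)\max_t\|w_t\|.$$
Always $P(u)\le T$ and $\|w_t\|\le2T$. By Markov's inequality, $\max_t\|w_t\|>R$ has probability at most $e^{-q}$. Thus $\mathbb E\Psi\le2T^2e^{-q}=1/(4T)$. ∎

### 4.3 Uniclass Prediction and Optimality

Following Salas (2023), we may replace each cost by a surrogate built from its minimizers.

**Corollary 3.** *Run Algorithm 1 with $\varepsilon=1$ on the $1$-Lipschitz losses $\ell_t=\operatorname{dist}(\cdot,\mathcal F_t^*)$. Then*
$$\sum_t\Big(f_t(x_t)-\min_{\mathcal X}f_t\Big)\le C\big(\sqrt n+\log^C(2T)\big)KP^\flat+\frac{KD}T.$$
*This also holds for nonconvex $K$-Lipschitz costs whose minimizer sets are convex.*

*Proof.* We have $f_t(x_t)-\min f_t\le K\ell_t(x_t)$. Apply Theorem 2 with a shortest path through the sets $\mathcal F^*_t$ as comparator. ∎

Let $V(n,T,K,P,L)$ be the minimax expected regret against comparators with $P(u)\le P$ and $L(u)\le L$, maximized over domains and starting points. The learner may randomize and knows the parameters.

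**Theorem 4.** *There is an absolute $c>0$ such that, for all $K,P>0$, $L\ge0$ and $T\le\exp(n^c)$,*
$$V(n,T,K,P,L)=\Theta\Big(\min\Big\{KP\sqrt T,\ \sqrt n\,KP+\sqrt{\sqrt n\,KPL}\Big\}\Big).$$
*The lower bound holds for every $T$.*

*Proof.* See Appendix B. ∎

## 5 Conclusion and Future Work

For subexponential horizons, Theorem 4 gives the minimax dynamic regret of Lipschitz convex costs up to absolute constants, jointly in the dimension, horizon, path length and excess cost. Three questions remain. Can the term $\log^C(2T)$ be removed from Theorem 2? Is there an efficient algorithm with the same guarantee? Does the coefficient $\sqrt n$ survive at polynomial horizons when the learner also pays for its movement?

## Appendix A Proof of Theorem 1

### A.1 Tools

Put $S=4T$. Write $V=O_*(a)$ if $\|V\|_p\le Cp^Ca$ for all $p\ge\log(2S)$. By Hölder's inequality, this notation respects products and square roots. Taking a maximum of $S$ variables costs at most a factor $e$ in these norms, and $\log S=O_*(1)$.

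**Burkholder's inequality** (Burkholder, 1988). For Hilbert-space-valued martingale differences $d_l$ and $p\ge2$,
$$\Big\|\sum d_l\Big\|_p\le p\,\Big\|\Big(\sum\|d_l\|^2\Big)^{1/2}\Big\|_p .$$
So a martingale whose square function is $O_*(a)$ is itself $O_*(a)$.

**Gaussian coupling.** Let $\|\xi\|_\psi=\inf\{a:\mathbb Ee^{\xi^2/a^2}\le2\}$. There is an absolute $c_0>0$ such that every centered $\xi$ with $\|\xi\|_\psi\le c_0$ is dominated by $Z\sim N(0,1)$ in convex order. Indeed, for $a\ge0$ and small $c_0$,
$$\mathbb E(\pm\xi-a)_+\le\sqrt\pi\,c_0e^{-a^2/c_0^2}\le\mathbb P(Z\ge a+1)\le\mathbb E(Z-a)_+ .$$
Strassen's theorem then gives a coupling with $\mathbb E[Z\mid\xi]=\xi$. We use its measurable version: if two probability kernels are in convex order at every parameter, there is a kernel of martingale couplings (Leskelä and Vihola, 2017).

### A.2 Generating the Martingale by Trials

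We generate the original process as follows. At the current atom of $\mathcal A_{t-1}$, *propose* an atom of $\mathcal A_t$ from its conditional law, and toss an independent fair coin. On heads, accept the proposal and move to it. On tails, discard it and propose again.

For trial $k$, let $v_k$ be the value of $g_t$ at the proposal, and let $\iota_k\in\{0,1\}$ indicate acceptance. After $T$ acceptances, set $v_k=0$ and keep tossing coins. The accepted atoms have the original law, and we identify them with the original process.

Let $\mathcal B_k$ be generated by the first $k+1$ proposals and the first $k$ coins, and let $\mathcal B$ be generated by all trials. Thus $v_k$ is $\mathcal B_{k-1}$-measurable, and $\iota_k$ is fair given $\mathcal B_{k-1}$.

**Proposition 5.** *For $q\ge\log(2S)$, there are $\mathcal B$-measurable $\mu_1,\dots,\mu_S$ with $|\mu_k|\le\varepsilon\iota_k$ and $\mathbb E[\mu_k\mid\mathcal B_k]=0$, such that*
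$$\Big\|\max_{0\le k<S}\big\|\textstyle\sum_{k<l\le S}(2\iota_l-1-\mu_l)v_l\big\|\Big\|_q\le\dfrac C\varepsilon(\sqrt n+q^C).$$

*Proof of Theorem 1 from Proposition 5.* Set $\mu_k=0$ for $k>S$. Let $k(t)$ be the trial of the $t$-th acceptance, and define
$$\lambda_t=1-\mathbb E[\mu_{k(t)}\mid\mathcal A_T].$$
For $E\in\mathcal A_t$, the event $E\cap\{k(t)=k\}$ lies in $\mathcal B_k$. Hence $\mathbb E[\lambda_t\mid\mathcal A_t]=1$.

Condition on all coins and all accepted proposals. Each discarded proposal still has the law from which it was drawn, so its vector has mean zero. Therefore
$$\sum_{s\ge t}\lambda_sg_s=\mathbb E\Big[\sum_{l\ge k(t)}(2\iota_l-1-\mu_l)v_l\ \Big|\ \mathcal A_T\Big].$$
Trials after $S$ contribute at most $(k(T)-S)_+$ in norm. Hoeffding's inequality gives $\mathbb P(k(T)>N)\le e^{-N/8}$ for $N\ge S$, so this contribution has $L^q$ norm at most $Cq$. Conditional Jensen finishes the proof. ∎

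### A.3 One Gaussian Stage

An *input with parameter $a$* consists of a filtration $\mathcal G_k\supset\mathcal B_k$ on an enlarged probability space, together with scalar $\mathcal G$-martingale differences $m_1,\dots,m_S$, such that
$$\mathbb E[e^{m_k^2/a^2}\mid\mathcal G_{k-1}]\le2,\qquad p_k:=\mathbb P(\iota_k=1\mid\mathcal G_{k-1})\ge\tfrac14 .$$
Fix $\delta\in(0,\frac12]$, $\tau\ge1$ and a large absolute constant $C_0\ge4$. Set
$$A=C_0a/\delta,\qquad\text{and take any }\ \sigma\ge C_0\tau/\delta .$$
Fix an even $C^1$ function $\kappa:\mathbb R\to[0,1]$ with $|\kappa'|\le1$. Choose it to vanish on $[-\tau,\tau]$ and to equal $1$ outside $[-\tau-2,\tau+2]$.

**Construction.** Draw $\gamma_S\sim N(0,\sigma^2I)$ and seeds $U_1,\dots,U_S$, independently of each other and of everything constructed so far. Let $\mathcal H_k$ be generated by everything constructed before this stage, together with $\gamma_S$ and $U_{k+1},\dots,U_S$.

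We define $\gamma_k$ backward in time, maintaining the following invariant:

> $\gamma_k$ is $\mathcal H_k$-measurable, has law $N(0,\sigma^2I)$, and is independent of $\mathcal G_k$.

At step $k$, we drop the index $k$ where possible. Let $\theta=v/\|v\|$, or a fixed unit vector if $v=0$. Put
$$\rho=\|v\|/\sigma,\qquad c=1-p\rho^2,\qquad r=\sqrt{p(1+c)},\qquad s=r\rho .$$
These quantities are $\mathcal G_{k-1}$-measurable. They satisfy $c^2+s^2=1$ and $r\ge\sqrt p\ge\frac12$.

Let $X=\langle\theta,\gamma_k\rangle/\sigma$, and split the linear feedback as $\rho X=\varphi+\eta$, where
$$\varphi=\rho\big(X-X\kappa(X)+\kappa'(X)\big),\qquad\eta=\rho\big(X\kappa(X)-\kappa'(X)\big).$$
The part $\varphi$ is odd in $X$ and satisfies $|\varphi|\le4\tau/\sigma$. The part $\eta$ vanishes unless $|X|\ge\tau$. Define
$$\xi=\frac{\sqrt2}{r\delta}\Big(\frac mA+(p-\iota)\varphi\Big).$$
By the invariant, $\xi$ is centered given $(\mathcal G_{k-1},\gamma_k)$. Its conditional $\psi$-norm is at most $C/C_0\le c_0$.

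Use the seed $U_k$ to draw two variables $z$ and $z'$.

- With probability $\delta$, draw $z$ given $\xi$ from the Gaussian coupling of Section A.1, with parameter $(\mathcal G_{k-1},\gamma_k)$. Otherwise, draw $z$ as an independent standard normal.
- Draw $z'$ as an independent standard normal.

Given $\mathcal G_{k-1}$, the variables $\gamma_k,z,z'$ are then independent Gaussians, and $\mathbb E[z\mid\mathcal H_k]=\delta\xi$. Set
$$Y=cX+s\,\frac{z+z'}{\sqrt2},\qquad\gamma_{k-1}=\gamma_k+\sigma\theta\,(Y-X).$$
This preserves the invariant. It also gives $\gamma_{k-1}-\gamma_k=v\,[\,r(z+z')/\sqrt2-p\rho X\,]$, and hence
$$\mathbb E[\gamma_{k-1}-\gamma_k\mid\mathcal H_k]=v\Big(\frac mA-\iota\varphi-p\eta\Big)=v\Big(\frac mA-\iota\rho X+(\iota-p)\eta\Big).\tag{2}$$

**The forward filtration.** Put $\mathcal G'_k=\mathcal G_k\vee\sigma(\gamma_k,U_1,\dots,U_k)$. This is a filtration, because $\gamma_{k-1}$ is $\mathcal G'_k$-measurable. The seeds $U_1,\dots,U_{k-1}$ are independent of $\mathcal H_{k-1}$. So, for $\mathcal H_{k-1}$-measurable variables, conditioning on $\mathcal G'_{k-1}$ is the same as conditioning on $(\mathcal G_{k-1},\gamma_{k-1})$.

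Let $W=sX-\sqrt2\,c\,z'$. Given $\mathcal G_{k-1}$, it is a centered Gaussian of variance at most $2$, with $\operatorname{Cov}(W,Y)=0$ and $\operatorname{Cov}(W,X)=s$. It is therefore independent of $\gamma_{k-1}$. Gaussian integration by parts yields
$$\mathbb E\big[\chi(X)W-s\chi'(X)\ \big|\ \mathcal G'_{k-1}\big]=0\tag{3}$$
for every locally Lipschitz $\chi$ whose derivative has polynomial growth.

**Outputs.** Let $h(z)=\mathbb E[\iota-p\mid\mathcal G_{k-1},\gamma_k,z]$, suppressing its dependence on $(\mathcal G_{k-1},\gamma_k)$. Define
$$\mu=A\iota\varphi,\qquad m'=\frac{Ap}r\big(\kappa(X)W-s\kappa'(X)\big),\qquad b=A\big(\iota-p-h(z')\big)\eta .$$
For $\tilde\sigma\ge2$ and $k<l\le S$, define the $\mathcal B_{l-1}$-measurable vectors
$$y^{\tilde\sigma}_{k,l}=D_{k+1}\cdots D_{l-1}\,v_l,\qquad D_i=I-\iota_iv_iv_i^\top/\tilde\sigma^2 .$$

**Lemma 6.** *The outputs have the following properties.*

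1. *$|\mu_k|\le4A\tau\iota_k/\sigma$ and $\mathbb E[\mu_k\mid\mathcal G_k]=0$.*
2. *Both $m'$ and $b$ are $\mathcal G'$-martingale differences. Their squares are at most $CA^2(X^2+z'^2)\mathbf 1_{|X|\ge\tau}$.*
3. *$\mathbb E[e^{m_k'^2/(CA)^2}\mid\mathcal G'_{k-1}]\le2$ and $\mathbb P(\iota_k=1\mid\mathcal G'_{k-1})\ge(1-\delta)p_k$.*
4. *For every $k$,*
$$\mathbb E\Big[\sum_{l>k}v_l(m_l-\mu_l-m'_l)\ \Big|\ \mathcal B\Big]=\mathbb E\Big[\sum_{l>k}y^\sigma_{k,l}(m_l+b_l)\ \Big|\ \mathcal B\Big].$$

*Proof.* (1) The function $\varphi$ is odd in $X$, and $X$ is standard normal given $\mathcal G_k$.

(2) For $m'$, apply (3). For $b$, note that
$$\mathbb E[b\mid\mathcal G_{k-1},\gamma_k,z,z']=A\big(h(z)-h(z')\big)\eta .$$
This is antisymmetric in $(z,z')$. It therefore has mean zero given $(\mathcal G_{k-1},\gamma_k,z+z')$, which determines $\gamma_{k-1}$. The size bounds follow from $|h|\le1$, $\tau\ge1$ and the support of $\kappa$.

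(3) The first claim follows from $|m'|\le A(|W|+1)$. For the second, condition on $(\mathcal G_{k-1},\gamma_k)$. The joint law of $(z,\iota=1)$ dominates $(1-\delta)p$ times the standard normal law, and $z$ itself is standard normal. Hence $\mathbb P(\iota=1\mid\mathcal G_{k-1},\gamma_k,z,z')\ge(1-\delta)p$. Now condition on $(\mathcal G_{k-1},\gamma_{k-1})$.

(4) Averaging over $z'$ gives
$$\mathbb E[m'\mid\mathcal H_k]=Ap\eta,\qquad\mathbb E[b\mid\mathcal H_k]=A(\iota-p)\eta .$$
Put $\bar\gamma_k=A\,\mathbb E[\gamma_k\mid\mathcal B]$, so that $\bar\gamma_S=0$. Since $\mathcal B\subset\mathcal H_k$ and $v\rho X=vv^\top\gamma_k/\sigma^2$, the two forms of (2) give
$$\bar\gamma_{l-1}=\bar\gamma_l+v_l\,\mathbb E[m_l-\mu_l-m_l'\mid\mathcal B],\qquad\bar\gamma_{l-1}=D_l\bar\gamma_l+v_l\,\mathbb E[m_l+b_l\mid\mathcal B],$$
with $\tilde\sigma=\sigma$ in $D_l$. Unrolling these recursions shows that both sides of the claim equal $\bar\gamma_k$. ∎

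### A.4 Filter Estimates

Fix $k$ and $\tilde\sigma\ge2$. Write $y_l=y^{\tilde\sigma}_{k,l}$ for $l>k$, and $y_l=0$ otherwise. Note that $\|y_l\|\le\|v_l\|\le1$. Put $Q=\sum_l\|y_l\|^2$.

**Lemma 7.** *We have $Q=O_*(\tilde\sigma^2n)$ and $Q\le2\tilde\sigma^2n+O_*(\tilde\sigma\sqrt n)$. Moreover, let $\zeta_l$ be scalar martingale differences for a filtration containing $(\mathcal B_l)$, with $\max_l|\zeta_l|=O_*(a)$. Then*
$$\Big\|\sum_ly_l\zeta_l\Big\|^2\le\sum_l\|y_l\|^2\zeta_l^2+O_*\big(a^2\tilde\sigma^2n^{3/4}\big).$$

*Proof.* We have $I-D_l^2\succeq\iota_lv_lv_l^\top/\tilde\sigma^2$. Conjugating by $D_{k+1}\cdots D_{l-1}$ and telescoping gives $\sum\iota_ly_ly_l^\top\preceq\tilde\sigma^2I$. Hence
$$\sum y_ly_l^\top\preceq2\tilde\sigma^2I-\sum(2\iota_l-1)y_ly_l^\top .\tag{4}$$
The last sum is a $\mathcal B$-martingale. Its square function is at most $\sqrt Q$, both in Frobenius norm and after taking traces.

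Taking traces and applying Burkholder gives $\|Q\|_p\le2\tilde\sigma^2n+p\|Q\|_p^{1/2}$. Since $Q\le S$, it follows that $\|Q\|_p\le4\tilde\sigma^2n+p^2$. Both claims about $Q$ follow. Applying Burkholder to (4) in Frobenius norm also gives
$$\Big\|\sum y_ly_l^\top\Big\|_{\rm op}=O_*(\tilde\sigma^2\sqrt n).$$

Let $M_l=\sum_{i\le l}y_i\zeta_i$. Then
$$\|M_S\|^2=\sum\|y_l\|^2\zeta_l^2+2\sum\langle M_{l-1},y_l\rangle\zeta_l .$$
For a dyadic interval $I\subset[1,S]$, put $M_I=\sum_{i\in I}y_i\zeta_i$. Each $M_{l-1}$ is a sum of at most $1+\log_2S$ such blocks. Therefore
$$\sum_l\langle M_{l-1},y_l\rangle^2\le(1+\log_2S)\,\Big\|\sum y_ly_l^\top\Big\|_{\rm op}\sum_I\|M_I\|^2 .$$
Each index lies in at most $1+\log_2S$ dyadic intervals. Burkholder's inequality for the tuple $(M_I)_I$ thus gives $\sum_I\|M_I\|^2=O_*(a^2\tilde\sigma^2n)$.

The martingale $\sum\langle M_{l-1},y_l\rangle\zeta_l$ consequently has square function $O_*(a^2\tilde\sigma^2n^{3/4})$. One more application of Burkholder completes the proof. ∎

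The next lemma converts the rarity of clipping into a small norm.

**Lemma 8.** *Let $\zeta$ be either output $m'$ or $b$ of a stage with parameters $(A,\tau,\sigma)$. For $\tilde\sigma\ge\sigma$,*
$$\Big\|\sum_ly_l\zeta_l\Big\|\le CA\tilde\sigma\,e^{-\tau^2/8}\sqrt n+O_*\big(A\tilde\sigma n^{3/8}\big).$$

*Proof.* The variables $X_l$ and $z_l'$ are standard normal, so $\max_l|\zeta_l|=O_*(A)$. Put $\omega_l=\|y_l\|^2$. By Lemmas 6(2) and 7, it suffices to prove
$$\sum_l\omega_l(X_l^2+z_l'^2)\mathbf 1_{|X_l|\ge\tau}\le Ce^{-\tau^2/4}\tilde\sigma^2n+O_*(\tilde\sigma^2\sqrt n).\tag{5}$$

The variables $\omega_l(z_l'^2-1)\mathbf 1_{|X_l|\ge\tau}$ are martingale differences for the backward filtration $\mathcal H$. Their sum is $O_*(\tilde\sigma\sqrt n)$. We may therefore replace the left side of (5) by $\sum\omega_lF(X_l)$, where $F(x)=(x^2+1)\mathbf 1_{|x|\ge\tau}$.

The Gaussian mean of $F$ satisfies $\bar F\le Ce^{-\tau^2/4}$. Define
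$$\chi(x)=e^{x^2/2}\int_x^\infty\big(F(t)-\bar F\big)e^{-t^2/2}\,dt .$$
This function is odd and locally Lipschitz, and $x\chi-\chi'=F-\bar F$ almost everywhere. Since $|F(t)-\bar F|\le t^2+2$, we have $|\chi(x)|\le C(1+|x|)$ and $|\chi'(x)|\le C(1+x^2)$. At each step with $v_l\ne0$,
$$s\big(F(X)-\bar F\big)=\big[\chi(X)W-s\chi'(X)\big]+\sqrt2\,c\,z'\chi(X).$$
The bracket is a forward martingale difference by (3). The last term is a backward martingale difference.

The coefficient $\omega_l/s_l$ is $\mathcal G_{l-1}$-measurable, so it is predictable for both filtrations. It satisfies
$$\frac{\omega_l}{s_l}=\frac{\sigma\|y_l\|^2}{r_l\|v_l\|}\le2\sigma\|y_l\| .$$
Applying Burkholder in each direction gives
$$\sum\omega_l\big(F(X_l)-\bar F\big)=O_*(\sigma\tilde\sigma\sqrt n).$$
Together with the bound on $Q=\sum\omega_l$, this proves (5). ∎

### A.5 The Cascade: Proof of Proposition 5

Start with the filtration $(\mathcal B_k)$ and $m_k^{(0)}=2\iota_k-1$. This is an input with parameter $a_0=2$. For $j=0,1,\dots$, run a stage on $m^{(j)}$ with
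$$\delta_j=2^{-j-2},\qquad\tau_j=2^{(j+1)^2},\qquad A_j=\frac{C_0a_j}{\delta_j},\qquad\sigma_j=\frac{C_0A_j\tau_j}{\delta_j\varepsilon}.$$
Call its outputs $\mu^{(j)}$, $m^{(j+1)}$ and $b^{(j)}$.

By Lemma 6(3) and $\prod_j(1-\delta_j)\ge\frac12$, each $m^{(j+1)}$ is again an input, with parameter $a_{j+1}=CA_j$. The sequence $\sigma_j$ is increasing, and
$$A_j\le\tau_j^C,\qquad\sigma_j\le\tau_j^C/\varepsilon,\qquad\tau_{j+1}\le\tau_j^4 .\tag{6}$$
Stop after the first stage $J$ with $\tau_J\ge4q$. Then $\tau_J\le(4q)^4$. Define
$$\mu_k=\sum_{j\le J}\mathbb E[\mu_k^{(j)}\mid\mathcal B].$$
By Lemma 6(1), $|\mu_k|\le\varepsilon\iota_k\sum_j\delta_j\le\varepsilon\iota_k$ and $\mathbb E[\mu_k\mid\mathcal B_k]=0$.

Summing Lemma 6(4) over the stages gives
$$\sum_{l>k}(2\iota_l-1-\mu_l)v_l=\mathbb E\Big[\sum_{j\le J}\sum_{l>k}y^{\sigma_j}_{k,l}\big(m^{(j)}_l+b^{(j)}_l\big)+\sum_{l>k}v_lm_l^{(J+1)}\ \Big|\ \mathcal B\Big].\tag{7}$$
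We bound the terms inside the conditional expectation.

**The initial term.** By Lemma 7, the sum involving $m^{(0)}$ has norm at most $C\sigma_0\sqrt n+O_*(\sigma_0n^{3/8})$, and $\sigma_0\le C/\varepsilon$.

**The stage outputs.** Apply Lemma 8 to $b^{(j)}$ with $\tilde\sigma=\sigma_j$, and to $m^{(j+1)}$ with $\tilde\sigma=\sigma_{j+1}$. By (6), these terms total at most
$$\frac{C\sqrt n}\varepsilon\sum_{j\ge0}\tau_j^Ce^{-\tau_j^2/8}+O_*\Big(\frac{\tau_J^Cn^{3/8}}\varepsilon\Big).$$
The series converges to an absolute constant.

**The remainder.** By Lemma 6(2) and the Cauchy–Schwarz inequality,
$$\Big\|\sum_l|m_l^{(J+1)}|\Big\|_q\le CSA_J\sqrt q\,e^{-\tau_J^2/(4q)}\le Cq^C .$$

Now take the maximum over the $S$ values of $k$ in (7), and apply conditional Jensen. The resulting $L^q$ norm is at most
$$\frac C\varepsilon\big(\sqrt n+q^Cn^{3/8}\big).$$
Finally, $q^Cn^{3/8}\le\sqrt n+q^{4C}$. This proves Proposition 5, and hence Theorem 1. ∎

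## Appendix B Proof of Theorem 4

**Upper bound.** Every admissible comparator stays within distance $P$ of $x_0$. Restrict the domain to that ball. Its diameter is then at most $2P$, and $L(u)$ does not increase.

Online gradient descent has regret $O(KP\sqrt T)$ on this domain (Zinkevich, 2003). For the other bound, choose $c$ so that $\log^C(2T)=O(\sqrt n)$ whenever $T\le\exp(n^c)$. Apply Theorem 2 with
$$\varepsilon=\min\big\{1,(\sqrt nKP/L)^{1/2}\big\},$$
taking $\varepsilon=1$ if $L=0$.

**Lower bound.** We use the hypercube construction of Friedman and Linial (1993) with repeated random signs. Let $\mathcal X$ be the ball of radius $P$ centered at $x_0=0$. Put
$$d=\min\{n,T\},\qquad\alpha=\frac P{\sqrt d},\qquad N=\max\Big\{1,\min\Big\{\Big\lfloor\frac Td\Big\rfloor,\Big\lfloor\frac L{KP\sqrt d}\Big\rfloor\Big\}\Big\}.$$
For each coordinate $i\le d$, present $N$ costs $K|x_i-\alpha\xi_{i,j}|$, where the $\xi_{i,j}$ are independent fair signs. Use zero costs on any remaining rounds. On each nonzero round, the learner pays at least $K\alpha$ in expectation.

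Let $Z_i=\sum_j\xi_{i,j}$. Take the constant comparator whose $i$-th coordinate is $\alpha\operatorname{sign}(Z_i)$ for $i\le d$, breaking ties arbitrarily, and whose other coordinates are zero. Its path length is $P$, and its excess cost is $K\alpha\sum_i(N-|Z_i|)$. This is zero if $N=1$, and at most $KP\sqrt d\,N\le L$ otherwise. So the comparator is always admissible.

By Khintchine's inequality, the expected regret is at least
$$K\alpha\sum_i\mathbb E|Z_i|\ge KP\sqrt{dN/3}.$$
Since $N\ge\frac13\min\{T/d,\ 1+L/(KP\sqrt d)\}$, this is at least
$$\frac13\min\Big\{KP\sqrt T,\ \big(dK^2P^2+\sqrt d\,KPL\big)^{1/2}\Big\}.$$
If $T\ge n$, then $d=n$ and this is the claimed bound. If $T<n$, then $d=T$ and it equals $\frac13KP\sqrt T$, which is again the claimed bound. ∎
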